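\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{mydef}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{The bootstrap and well-separated eigenvalues in high dimension:\\ a second-moment proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a result of El Karoui and Purdom on the largest eigenvalues of a sample covariance matrix, in the setting where $p/n$ is bounded and the population covariance is close to a matrix of fixed rank. They showed that these eigenvalues and their bootstrap versions agree, up to $o_P(n^{-1/2})$, with those of a block of fixed size. They deduced that the bootstrap is consistent when the population block has simple eigenvalues.

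We derive both statements from one variance computation and one elementary inequality between quadratic forms. The proof uses neither random matrix theory nor the fixed-dimensional theory of bootstrapped eigenvalues.
\end{abstract}

\section{Introduction}

The bootstrap \cite{Efron} is a common way of attaching error bars to the eigenvalues computed in Principal Components Analysis (PCA). When the dimension $p$ is fixed and the population eigenvalues are simple, this practice is justified by \cite{BS,ET}. El Karoui and Purdom \cite{EKP} showed that it can fail badly when $p$ is comparable to the sample size $n$. Their main theorem, in Section 3.2 of \cite{EKP}, identifies a high-dimensional situation where it succeeds. Our purpose is to give a simpler proof of that result.

\paragraph{The framework: a few well-separated eigenvalues}
The population covariance has a $q\times q$ block of order one, with $q$ fixed, and a complementary block of norm $O(n^{-\alpha})$, with $\alpha>1/2$. The result of \cite{EKP} has two parts. The first says that deleting the last $p-q$ coordinates moves the $q$ largest sample eigenvalues by $o_P(n^{-1/2})$, both before and after resampling. The second says that the bootstrap is consistent for these eigenvalues when the $q\times q$ population block has no repeated eigenvalue.

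\paragraph{Contributions of the paper}
Our proof rests on two observations.

First, sharp control of the high-dimensional block is unnecessary. In \cite{EKP}, random matrix theory is used to show that its sample version has norm $O_P(n^{-\alpha})$. It is enough that this norm tends to zero. Adding up the variances of the entries gives the cruder bound $O_P(n^{1/2-\alpha})$, which suffices in the whole range $\alpha>1/2$. The same computation treats the original and the bootstrapped matrix at once.

Second, consistency needs no separate spectral theory. We squeeze the covariance matrix between two matrices in which a chosen set of coordinates is decoupled from the others. Decoupling the first $q$ coordinates gives the approximation theorem. Decoupling a single coordinate shows that the corresponding eigenvalue is, up to a negligible error, a diagonal entry. A diagonal entry is a sample mean, so the central limit theorem finishes the proof.

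The results are stated in Section \ref{sec:results}, and both are proved in Section \ref{sec:proofs} of the Appendix. The only facts used without proof there are the Cauchy--Schwarz and Markov inequalities, the monotonicity of eigenvalues, and Lyapunov's central limit theorem.

\subsection{Notations and default conventions}
The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\geq\lambda_2(M)\geq\cdots$, and $\blam(M)$ is the vector of the first $q$ of them. We write $A\preceq B$ when $B-A$ is positive semidefinite. Monotonicity of eigenvalues is the fact that this implies $\lambda_k(A)\leq\lambda_k(B)$ for all $k$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $e_1,\ldots,e_p$ is the standard basis. The symbols $O_P$ and $o_P$ refer to the joint law of the data and the bootstrap weights, and $C$ denotes constants that do not depend on $n$.

Given observations $X_i\in\mathbb{R}^p$ and weights $w_i$ independent of them, we put
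$$
S_n=\frac1n\sum_{i=1}^n X_iX_i'\;,\qquad S_n^*=\frac1n\sum_{i=1}^n w_iX_iX_i'\;,
$$
as in the proofs of \cite{EKP}. Centering the data and dividing by $n-1$ changes nothing; see Section \ref{sec:variants}.

\subsection{Review of existing proofs and related results}
The proof in \cite{EKP} combines Wielandt's inequality \cite{ET}, a Schur complement bound, limit theorems for the norm of a large random matrix such as \cite{Geman}, and a bound on the largest bootstrap weight. Consistency is then imported from the fixed-dimensional theory of \cite{BS,ET}. For nonnegative weights, the first two ingredients can be replaced by Weyl's inequality for the $n\times n$ Gram matrix, a standard object in high-dimensional PCA \cite{JM,YA}. That shortcut still needs a nearly sharp norm bound when $\alpha$ is close to $1/2$, and it still needs the fixed-dimensional theory.

Later papers obtain finer conclusions by longer arguments. Yao and Lopes \cite{YL} bound the error of the multinomial bootstrap in terms of the effective rank, using moments of order $\log n$, and this recovers consistency in the present model. Xie \cite{Xie} uses random matrix methods to study multiplier bootstraps for weaker spikes.

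The work closest in spirit to ours is that of Jirak and Wahl \cite{JW}. They expand empirical eigenvalues to first order under Hilbert--Schmidt conditions on blocks of the perturbation, and they check these conditions with fourth moments. Our variance computation is a weighted version of that kind of estimate; see also \cite{YA} for moment arguments in spiked models. The expansions of \cite{JW} cover much more general spectra, and are proved through an eigenvalue separation step and a contraction argument for eigenvectors.

It is classical that an off-diagonal block moves separated eigenvalues only quadratically \cite{ET,Mathias,LL}. Our inequality \eqref{eq:squeeze} is a crude form of this principle, and its unequal treatment of coordinates resembles Wilkinson's rescaling of Gershgorin discs \cite[Chapter 2]{Wilkinson}. We claim no novelty for either ingredient. Our contribution is to show that, in their most elementary forms, they prove the whole result of \cite{EKP}.

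\section{Theoretical results}\label{sec:results}

\subsection{Approximation results}
Let $T_n$ and $T_n^*$ be the upper-left $q\times q$ blocks of $S_n$ and $S_n^*$, and partition the population covariance accordingly as
$$
\Sigma_n=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&n^{-\alpha}\Sigma_{22}\end{pmatrix}\;.
$$

\noindent\textbf{Assumptions} (those of \cite{EKP})
\begin{itemize}
\item \textbf{A1} The integer $q$ is fixed, $\lambda_q(\Sigma_{11})>\eta>0$, and $\|\Sigma_{22}\|=O(1)$.
\item \textbf{A2} The observations are i.i.d.\ of the form $X_i=r_iZ_i$. Here $Z_i\sim{\cal N}(0,\Sigma_n)$ and $r_i$ are independent, $0<\delta_0<r_i<\gamma_0$, and $\E r_i^2=1$.
\item \textbf{A3} The weights are independent or Multinomial$(n,1/n)$. They have mean $1$ and bounded moments of every order, and $\max_i|w_i|$ grows at most like a power of $\log n$.
\item \textbf{A4} $p=O(n)$.
\end{itemize}
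As in the proofs of \cite{EKP}, the block $\Sigma_{11}$ and the law of $r_i$ stay fixed as $n$ grows, while the other blocks may vary. Section \ref{sec:variants} removes this convention from Theorem \ref{thm:approx}. Throughout, $\beta=\min(\alpha,1)$.

\begin{theorem}\label{thm:approx}
Suppose that A1--A4 hold and $\alpha>1/2$. Then
$$
\max_{k\leq q}|\lambda_k(S_n)-\lambda_k(T_n)|=O_P(n^{-\beta})
\quad\text{and}\quad
\max_{k\leq q}|\lambda_k(S_n^*)-\lambda_k(T_n^*)|=O_P(n^{-\beta})\;.
$$
In particular, both quantities are $o_P(n^{-1/2})$.
\end{theorem}

Repeated eigenvalues of $\Sigma_{11}$ are allowed here.

\subsection{Consequences for the bootstrap}

\begin{mydef}
The bootstrap is \emph{consistent in probability} for the $q$ largest eigenvalues if $\sqrt n(\blam(S_n)-\blam(\Sigma_n))$ has a limit law, and the conditional law of $\sqrt n(\blam(S_n^*)-\blam(S_n))$ given the data converges weakly to the same limit, in probability.
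\end{mydef}

Let $u_1,\ldots,u_q$ be orthonormal eigenvectors of $\Sigma_{11}$, ordered by decreasing eigenvalue and padded with zeros to lie in $\mathbb{R}^p$. Put
$$
\xi_i=\big((u_1'X_i)^2,\ldots,(u_q'X_i)^2\big)'\;,\qquad \Gamma=\cov(\xi_1)\;.
$$

\begin{theorem}\label{thm:boot}
Suppose in addition that $\Sigma_{11}$ has simple eigenvalues. Then, for all weights allowed by A3,
\begin{align}
\sqrt n\big(\blam(S_n)-\blam(\Sigma_n)\big)&=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\E\xi_i)+o_P(1)\Longrightarrow{\cal N}(0,\Gamma)\;,\label{eq:lin}\\
\sqrt n\big(\blam(S_n^*)-\blam(S_n)\big)&=\frac1{\sqrt n}\sum_{i=1}^n(w_i-1)\xi_i+o_P(1)\;.\label{eq:linboot}
\end{align}
Thus the bootstrap is consistent in probability for the $q$ largest eigenvalues exactly when the same weights are consistent for the sample mean of the $\xi_i$'s. In particular, the standard (multinomial) bootstrap is consistent in probability. So is the bootstrap with independent weights of variance $1$, once the weights are divided by their average $\bar w$.
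\end{theorem}

\subsection{Discussion of assumptions and remarks}

\paragraph{Independent weights}
The consistency theorem of \cite{EKP} is stated under A3, but it is deduced from fixed-dimensional results on the standard bootstrap. It cannot hold for every choice of weights in A3: the weights $w_i\equiv1$ satisfy A3 and give a degenerate bootstrap law. Theorem \ref{thm:boot} says exactly which of these weights work. Theorem \ref{thm:approx} holds for all of them.

\paragraph{What the proof uses}
For Theorem \ref{thm:approx} and the two expansions in Theorem \ref{thm:boot}, A2 can be weakened considerably. It is enough that the $X_i$'s are i.i.d.\ and centered, with covariance $\Sigma_n$ and $\E(v'X_i)^4\leq C(v'\Sigma_nv)^2$ for all $v$. The weights need only have mean $1$, bounded second moments and nonpositive covariances, and they may take negative values. The bound on $\max_i|w_i|$ is never used.

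\paragraph{The condition $\alpha>1/2$}
Using only second moments costs nothing in the range of $\alpha$. Take $q=1$, $p=n$, $r_i=1$ and $\Sigma_n=\diag(1,n^{-\alpha}I_{p-1})$. Since $S_n^2\preceq\lambda_1(S_n)S_n$, comparing the $(1,1)$ entries gives
$$
\lambda_1(S_n)-T_n\geq\frac1{T_n}\sum_{l>1}(S_n)_{1l}^2\;.
$$
Given the first coordinates of the data, the entries $(S_n)_{1l}$, $l>1$, are independent ${\cal N}(0,n^{-\alpha-1}T_n)$. The right-hand side therefore has the law of $n^{-\alpha-1}\chi^2_{n-1}$. So the rate in Theorem \ref{thm:approx} is attained for $\alpha\leq1$, and the $o_P(n^{-1/2})$ conclusion fails at $\alpha=1/2$.

\section{Conclusion}
In the model of \cite{EKP}, the condition $\alpha>1/2$ makes the total variance of the entries of the sample covariance matrix tend to zero, with or without resampling. Each simple leading eigenvalue can then be replaced by a diagonal entry in a suitable basis. The bootstrap works for these eigenvalues because it works for sample means.

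\appendix
\bigskip
\begin{center}\textbf{\textsc{APPENDIX}}\end{center}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}\label{sec:proofs}

Rotating the first $q$ coordinates, we may assume that $u_k=e_k$ for $k\leq q$, so that $\Sigma_{11}$ is diagonal. Let $\sigma_1,\ldots,\sigma_p$ be the diagonal entries of $\Sigma_n$; then $\sigma_1\geq\cdots\geq\sigma_q>\eta$. Let $M$ be any one of $\Sigma_n$, $S_n$ and $S_n^*$, and put
$$
\Lambda=\diag(\sigma_1,\ldots,\sigma_q,0,\ldots,0)\;,\qquad \Delta=M-\Lambda\;,\qquad b=\Big(\sum_{k\leq q}|\Delta e_k|^2\Big)^{1/2}\;.
$$

\subsection{Two estimates}

$\bullet$ \textbf{The variance computation.} We claim that
\begin{equation}\label{eq:small}
\|\Delta\|=o_P(1)\qquad\text{and}\qquad b^2=O_P(n^{-\beta})\;.
\end{equation}
The Cauchy--Schwarz inequality for the form $\Sigma_n$ gives $\|\Sigma_{12}\|^2\leq n^{-\alpha}\|\Sigma_{11}\|\|\Sigma_{22}\|$. Hence $\|\Sigma_n-\Lambda\|=O(n^{-\alpha/2})$, which settles the case $M=\Sigma_n$. It remains to prove the same two bounds for $S_n^*-\Sigma_n$, since $S_n$ is the special case $w_i\equiv1$.

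The entry $(S_n^*)_{kl}$ is the average of the terms $w_iX_{ik}X_{il}$. Each has mean $(\Sigma_n)_{kl}$, and second moment at most $C\sigma_k\sigma_l$ because $\E X_{ik}^4\leq3\gamma_0^4\sigma_k^2$. Two distinct terms have covariance $(\Sigma_n)_{kl}^2\cov(w_i,w_j)\leq0$, as $\cov(w_i,w_j)$ is $0$ or $-1/n$. So $\var((S_n^*)_{kl})\leq C\sigma_k\sigma_l/n$, and
$$
\E|(S_n^*-\Sigma_n)e_k|^2\leq C\sigma_k\tr(\Sigma_n)/n\;.
$$
By A1 and A4, $\tr(\Sigma_n)=O(n^{1-\beta})$. The sum of these bounds over $k\leq q$ is therefore $O(n^{-\beta})$. Their sum over all $k$ dominates $\E\|S_n^*-\Sigma_n\|^2$ and is $O(n^{1-2\beta})=o(1)$. Markov's inequality gives \eqref{eq:small}.

\medskip\noindent
$\bullet$ \textbf{The squeeze.} Fix a constant $c>0$ and put $\eps=b^2/c=O_P(n^{-\beta})$. We work on the event where $\|\Delta\|\leq c$ and $\eps\leq c$, whose probability tends to $1$.

Let $P$ be the projection onto some of the first $q$ coordinates. For $z\in\mathbb{R}^p$, write $x=Pz$ and $y=z-x$. Since $|\Delta x|\leq b|x|$,
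$$
|z'\Delta z-x'\Delta x|\leq2b|x||y|+c|y|^2\leq\eps|x|^2+2c|y|^2\;.
$$
In matrix form, this reads
\begin{equation}\label{eq:squeeze}
M_-\preceq M\preceq M_+\;,\qquad\text{where}\quad M_\pm=\Lambda+P\Delta P\pm\big(\eps P+2c(I-P)\big)\;.
\end{equation}
Hence $\lambda_k(M_-)\leq\lambda_k(M)\leq\lambda_k(M_+)$ for every $k$.

\subsection{Proof of Theorems \ref{thm:approx} and \ref{thm:boot}}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Let $P$ project onto all of the first $q$ coordinates, and take $c=\eta/4$. If $T$ is the upper-left $q\times q$ block of $M$, then
$$
M_\pm=\diag(T\pm\eps I_q,\ \pm2cI_{p-q})\;.
$$
The eigenvalues of the first block are at least $\eta-c-\eps\geq2c$, so they are the $q$ largest. Thus $\lambda_k(M_\pm)=\lambda_k(T)\pm\eps$ for $k\leq q$, and $|\lambda_k(M)-\lambda_k(T)|\leq\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Fix $k\leq q$. Take $P=e_ke_k'$, and let $4c$ be the smallest gap in the list $\sigma_1>\cdots>\sigma_q>0$. Now $M_\pm$ is diagonal, and each of its entries is within $2c$ of the corresponding entry of $\Lambda$. Its $k$-th diagonal entry, $M_{kk}\pm\eps$, is therefore still the $k$-th largest. Hence
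$$
|\lambda_k(M)-M_{kk}|\leq\eps=o_P(n^{-1/2})\;.
$$
For $M=\Sigma_n$, $S_n$ and $S_n^*$, the vector $(M_{kk})_{k\leq q}$ equals $\E\xi_1$, $\bar\xi=n^{-1}\sum_i\xi_i$ and $n^{-1}\sum_iw_i\xi_i$ respectively. With the central limit theorem, this proves \eqref{eq:lin} and \eqref{eq:linboot}. The remainder $R_n$ in \eqref{eq:linboot} does not affect conditional limits, because for each $\delta>0$ the conditional probability of $|R_n|>\delta$ has expectation tending to $0$. This proves the stated equivalence.

What is left is the classical consistency of the bootstrap for a mean (see \cite{BF} for multinomial weights), which we recall for completeness. In both of the cases named in the theorem, $\bar w\to1$ in probability; for multinomial weights, $\bar w=1$. So
$$
\sqrt n\big(\blam(S_n^*/\bar w)-\blam(S_n)\big)=G_n/\bar w+o_P(1)\;,\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^nw_i(\xi_i-\bar\xi)\;.
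$$
Given the data, $\sqrt n\,G_n$ is a sum of $n$ independent centered vectors. These are uniform draws from the $\xi_i-\bar\xi$ for multinomial weights, and the vectors $(w_i-1)(\xi_i-\bar\xi)$ for independent weights. In both cases the conditional covariance of $G_n$ is the empirical covariance of the $\xi_i$'s, which tends to $\Gamma$ in probability. The conditional third absolute moments of the summands of $G_n$ add up to at most $Cn^{-3/2}\sum_i|\xi_i-\bar\xi|^3=O_P(n^{-1/2})$. Lyapunov's theorem, applied along subsequences on which these two quantities converge almost surely, shows that the conditional law of $G_n$ tends to ${\cal N}(0,\Gamma)$ in probability.
\end{proof}

\section{Other conventions}\label{sec:variants}
This section is not needed for Section \ref{sec:proofs}. It shows that the results survive other readings of the statements in \cite{EKP}.

\paragraph{Centered covariance matrices}
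Let $m_w=n^{-1}\sum_iw_iX_i$. Then $\E|m_w|^2\leq C\tr(\Sigma_n)/n=O(n^{-\beta})$, and the same holds for $\bar X$. Whether we center at $m=\bar X$ or at $m=m_w/\bar w$, the difference
$$
\frac1n\sum_{i=1}^nw_i(X_i-m)(X_i-m)'-S_n^*=\bar w\,mm'-mm_w'-m_wm'
$$
has norm $O_P(n^{-\beta})$. Dividing by $n-1$ instead of $n$ adds a term of norm $O_P(1/n)$. So \eqref{eq:small} still holds, the diagonal entries move by $o_P(n^{-1/2})$, and both theorems follow as before.

\paragraph{A block $\Sigma_{11}$ that varies with $n$}
The proof of Theorem \ref{thm:boot} still applies if $\Sigma_{11}$ converges to a matrix with simple eigenvalues and $\E r_i^4$ converges. Indeed, the $\xi_i$'s then have bounded moments and a convergent covariance, whose limit plays the role of $\Gamma$.

Theorem \ref{thm:approx} holds for any sequence of models satisfying A1--A4, even if $\|\Sigma_{11}\|$ is unbounded. Write $M=\left(\begin{smallmatrix}T&U\\U'&W\end{smallmatrix}\right)$. Apply \eqref{eq:small} to the vectors $\diag(\Sigma_{11}^{-1/2},I)X_i$, whose leading population block is $I_q$. We get $\rho:=\|\Sigma_{11}^{-1/2}U\|^2=O_P(n^{-\beta})$ and, with probability tending to $1$, $T\succeq\Sigma_{11}/2$ and $\|W\|\leq\eta/4$. On that event, fix $k\leq q$ and put $t=\lambda_k(T)\geq\eta/2$. Then
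$$
2|x'Uy|\leq2\sqrt{2\rho\,x'Tx}\;|y|\leq\frac{4\rho}{t}\,x'Tx+\frac t2|y|^2\;,
$$
so $M\preceq\diag((1+4\rho/t)T,\ tI)$. The $k$-th eigenvalue of the right-hand side is $t+4\rho$, while $\lambda_k(M)\geq t$ by Cauchy interlacing. Hence $0\leq\lambda_k(M)-\lambda_k(T)\leq4\rho$. This argument also covers centered matrices, since the change of variables commutes with centering.

\begin{thebibliography}{99}

\bibitem{BS}
R.~Beran and M.~S. Srivastava.
\newblock Bootstrap tests and confidence regions for functions of a covariance matrix.
\newblock {\em Ann. Statist.}, 13(1):95--115, 1985. Correction: 15(1):470--471, 1987.

\bibitem{BF}
P.~J. Bickel and D.~A. Freedman.
\newblock Some asymptotic theory for the bootstrap.
\newblock {\em Ann. Statist.}, 9(6):1196--1217, 1981.

\bibitem{ET}
M.~L. Eaton and D.~E. Tyler.
\newblock On Wielandt's inequality and its application to the asymptotic distribution of the eigenvalues of a random symmetric matrix.
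\newblock {\em Ann. Statist.}, 19(1):260--271, 1991.

\bibitem{Efron}
B.~Efron.
\newblock Bootstrap methods: another look at the jackknife.
\newblock {\em Ann. Statist.}, 7(1):1--26, 1979.

\bibitem{EKP}
N.~El Karoui and E.~Purdom.
\newblock The bootstrap, covariance matrices and PCA in moderate and high-dimensions.
\newblock arXiv:1608.00948, 2016. See also: The non-parametric bootstrap and spectral analysis in moderate and high-dimension, {\em AISTATS}, PMLR 89:2115--2124, 2019.

\bibitem{Geman}
S.~Geman.
\newblock A limit theorem for the norm of random matrices.
\newblock {\em Ann. Probab.}, 8(2):252--261, 1980.

\bibitem{JW}
M.~Jirak and M.~Wahl.
\newblock Relative perturbation bounds with applications to empirical covariance operators.
\newblock arXiv:1802.02869, 2018.

\bibitem{JM}
S.~Jung and J.~S. Marron.
\newblock PCA consistency in high dimension, low sample size context.
\newblock {\em Ann. Statist.}, 37(6B):4104--4130, 2009.

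\bibitem{LL}
C.-K. Li and R.-C. Li.
\newblock A note on eigenvalues of perturbed Hermitian matrices.
\newblock {\em Linear Algebra Appl.}, 395:183--190, 2005.

\bibitem{Mathias}
R.~Mathias.
\newblock Quadratic residual bounds for the Hermitian eigenvalue problem.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 19(2):541--550, 1998.

\bibitem{Wilkinson}
J.~H. Wilkinson.
\newblock {\em The Algebraic Eigenvalue Problem}.
\newblock Clarendon Press, Oxford, 1965.

\bibitem{Xie}
J.~Xie.
\newblock Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices.
\newblock arXiv:2608.15053, 2026.

\bibitem{YL}
J.~Yao and M.~E. Lopes.
\newblock Rates of bootstrap approximation for eigenvalues in high-dimensional PCA.
\newblock arXiv:2104.07328, 2021.

\bibitem{YA}
K.~Yata and M.~Aoshima.
\newblock PCA consistency for the power spiked model in high-dimensional settings.
\newblock {\em J. Multivariate Anal.}, 122:334--354, 2013.

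\end{thebibliography}

\end{document}
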